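# A Short Proof of Consistency for Reward-Weighted Multiclass Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In MIMO-OFDM link adaptation, a classifier is judged by the rate it delivers, and different mistakes cost different amounts. Yun and Caramanis built these rewards into a multi-class support vector machine (SVM) and showed that, with a universal kernel, its expected reward converges to the optimum. Their proof rests on covering numbers, concentration, and the theory of multi-class calibration. In this paper we give a short, self-contained proof that uses none of these. Exchanging one training sample shows that the surrogate risk converges to its infimum. Moving two scores shows that the squared loss of reward is at most a constant times the excess surrogate risk. The proof covers every nonnegative reward matrix, every distribution, and every regularization sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$, which is a weaker condition than the original one.

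## I. Introduction

A MIMO-OFDM transmitter must select a modulation and coding scheme (MCS) for each channel state. Accurate models of the frame error rate are hard to obtain, so it is attractive to learn this selection from data [1]. However, the resulting classification problem is asymmetric: a scheme that is too slow still delivers data, whereas one that is too fast may deliver none.

Yun and Caramanis [2] handle this asymmetry by weighting the Weston/Watkins SVM [3], with squared hinge loss, by the rewards. Their main result is that this classifier is consistent, and it has two parts. Their Theorem 2 says that the surrogate risk converges to its infimum, and is proved by a uniform law of large numbers, following Steinwart [4]. Their Theorem 4 says that the reward then converges to its supremum, and is proved by reduction to the calibration theory of Tewari and Bartlett [5].

The shortest earlier route we know is as follows. For the first part, stability can replace uniform convergence [6], [7]. For smooth nonnegative losses, one bounds the gradient by the loss, derives a stability estimate for each sample, and averages it [8, Sec. 4.3], [9, Ch. 13]. For the second part, Zhang [10] shows that minimizers of the conditional surrogate risk order the labels correctly. One must then pass from minimizers to minimizing sequences, make the conclusion uniform in the conditional distribution, and integrate it, which is the work of a general transfer theorem.

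There are also quantitative results. Weighted order-preserving losses have been studied for ranking, with regret bounds for some of them [11], [12]. Awasthi et al. [13] state a square-root bound for the unweighted Weston/Watkins squared hinge loss within their theory of $\mathscr H$-consistency. Several other general tools do not apply directly. The analysis of [14] excludes the Weston/Watkins loss. The criterion of [15] requires the derivatives in the margins to be strictly negative everywhere, and that of [16] requires the loss of each label to have a compact set of minimizers.

In this paper we prove both parts from one elementary inequality for the hinge function. The main simplification is in the second part. Given any classifier, we raise the score of the best label, lower the score of the predicted label, and expand a square. The signs of the resulting terms come from the monotonicity behind Zhang's argument, and the step size is that of the usual descent lemma in smooth optimization. Because the computation holds at every score vector, it needs no conditional minimizers, compactness argument or transfer theorem.

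For the first part we keep the stability idea, and the bound we reach is essentially that of [8], [9]. We shorten its proof by taking expectations first and then applying the triangle inequality in $L^2$, so that no gradients appear. The view of the squared hinge as a loss with a Lipschitz square root is taken from Zhou et al. [17].

Section II sets up the learning model and illustrates the idea. Section III contains the entire proof. Section IV applies the bounds to link adaptation and examines their constant, and Section V concludes.

## II. Link Adaptation as Reward Maximization

### A. Learning Model

*1) Rewards:* Let $X$ be a feature set and $Y=\{1,\dots,K\}$ a label set, with $K\ge2$. The training samples $(x_1,y_1),\dots,(x_n,y_n)$ and a test sample $(x,y)$ are drawn independently from an arbitrary distribution on $X\times Y$. Predicting $i$ when the label is $y$ earns the reward $r_{yi}$. As in [2], rewards are nonnegative. We put $\bar r=\max_{y,i}r_{yi}$ and assume $\bar r>0$, since otherwise there is nothing to prove.

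A measurable $f:X\to\mathbb R^K$ predicts a label $a_f(x)\in\arg\max_i f_i(x)$, with ties broken by any measurable rule. Its expected reward and the optimal reward are

$$R(f)=\mathbb E[r_{y,a_f(x)}],\qquad R^*=\sup_{f\text{ measurable}}R(f).$$

*2) Kernel:* Let $k$ be a universal kernel with reproducing kernel Hilbert space $\mathscr H$. That is, $X$ is a compact metric space, $k$ is continuous, and $\mathscr H$ is dense in $C(X)$. Then $\mathscr H$ is separable, and it is dense in $L^2(\mu)$ for every Borel probability measure $\mu$, because $C(X)$ is.

Write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\sum_i\|f_i\|_{\mathscr H}^2$ for $f\in\mathscr H^K$. With $M=\sup_x\sqrt{k(x,x)}<\infty$, the reproducing property gives

$$|f(x)|\le M\|f\|. \tag{1}$$

### B. Improving a Wrong Decision: An Example

*Example 1:* At some channel state, suppose that labels 1 and 2 have expected rewards 40 and 60. If the score of label 2 exceeds that of label 1 by $d$, the reward-weighted squared hinge loss is $40(1+d)_+^2+60(1-d)_+^2$. A classifier with $d=0$ may choose label 1 and lose 20 units of reward. Moving to $d=0.2$ lowers its loss from 100 to 96, so it was at least 4 away from the smallest possible loss.

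This conclusion needs only one better score vector, and no knowledge of the best one. We will see that the same move works for any number of labels, because to first order the other labels can only help.

## III. Consistency of the Reward-Weighted Multi-class SVM

### A. The Classifier and Its Loss

Let $h(t)=(1-t)_+$. The loss of [2, Eq. (15)] is

$$\Psi_y(u)=\sum_{i}r_{yi}\sum_{j\ne i}h(u_i-u_j)^2,\qquad u\in\mathbb R^K .$$

The $\Psi$-risk is $R_\Psi(f)=\mathbb E[\Psi_y(f(x))]$, and $R_\Psi^*$ is its infimum over all measurable $f$. Note that $\Psi_y(0)\le K^2\bar r$. For $\lambda>0$, the classifier $\hat f_\lambda$ is the minimizer over $\mathscr H^K$ of

$$J(f)=\frac\lambda2\|f\|^2+\frac1n\sum_{t=1}^n\ell_t(f),\qquad \ell_t(f)=\Psi_{y_t}(f(x_t)).$$

Each $\ell_t$ is convex, so the parallelogram law gives

$$\frac\lambda4\|f-g\|^2\le J(f)+J(g)-2J\Big(\frac{f+g}2\Big)\le J(f)+J(g)-2\inf J. \tag{2}$$

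In particular, minimizing sequences are Cauchy, so the continuous function $J$ has a unique minimizer. This minimizer is measurable in the sample, being the limit as $m\to\infty$ of the first member of a fixed dense sequence with $J<\inf J+1/m$. It also satisfies $\frac\lambda2\|\hat f_\lambda\|^2\le J(0)\le K^2\bar r$, so all expectations involving it below are finite.

Both parts of the proof use two inequalities. Since $1-t-s\le h(t)-s$, we have

$$0\le h(t+s)\le|h(t)-s|\qquad\text{for all } s,t\in\mathbb R. \tag{3}$$

Next, put $L=2K\bar r$. For weights $w_i\in[0,\bar r]$ and $v\in\mathbb R^K$,

$$\sum_{i,j}w_i(v_i-v_j)^2\le\bar r\Big(2K|v|^2-2\big(\textstyle\sum_iv_i\big)^2\Big)\le L|v|^2. \tag{4}$$

**Lemma 1:** For any jointly distributed label $y$ and vectors $U,V\in\mathbb R^K$,

$$\sqrt{\mathbb E\,\Psi_y(U)}\le\sqrt{\mathbb E\,\Psi_y(V)}+\sqrt{L\,\mathbb E|U-V|^2}.$$

*Proof:* Let $D=U-V$. By (3), $h(U_i-U_j)\le h(V_i-V_j)+|D_i-D_j|$. Apply the triangle inequality for the seminorm $Z\mapsto(\mathbb E\sum_{i\ne j}r_{yi}Z_{ij}^2)^{1/2}$, and bound the last term by (4). ■

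### B. Consistent Classifiers

Theorems 2 and 4 below contain the theorems with the same numbers in [2].

**Theorem 2:** If $k$ is universal, $\lambda_n\to0$ and $n\lambda_n\to\infty$, then for every distribution on $X\times Y$,

$$R_\Psi(\hat f_{\lambda_n})\to R_\Psi^*\qquad\text{in mean and in probability.}$$

We first compare $\hat f_\lambda$ with a fixed member of $\mathscr H^K$, and then let that member approximate an arbitrary measurable function.

**Lemma 3:** If $\varepsilon=8LM^2/(n\lambda)<1$, then for every $g\in\mathscr H^K$,

$$(1-\varepsilon)^2\,\mathbb E R_\Psi(\hat f_\lambda)\le R_\Psi(g)+\frac\lambda2\|g\|^2 .$$

*Proof:* Replace $(x_1,y_1)$ by a fresh sample $(x_0,y_0)$. This changes $J$ to $J'=J+(\ell_0-\ell_1)/n$, and changes its minimizer $f=\hat f_\lambda$ to $f'$. Let $A,B\ge0$ be the square roots of the expected test and training losses. Since the samples are i.i.d. and $f'$ does not depend on $(x_1,y_1)$,

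$$A^2=\mathbb ER_\Psi(f)=\mathbb E\,\ell_1(f'),\qquad B^2=\mathbb E\,\frac1n\sum_{t=1}^n\ell_t(f)=\mathbb E\,\ell_1(f)=\mathbb E\,\ell_0(f').$$

Likewise $\mathbb EJ(f)=\mathbb EJ'(f')$, so (2) gives

$$\frac\lambda4\,\mathbb E\|f'-f\|^2\le\mathbb E[J(f')-J(f)]=\mathbb E[J(f')-J'(f')]=\frac{A^2-B^2}n. \tag{5}$$

In particular $A\ge B$. Apply Lemma 1 with label $y_1$, $U=f'(x_1)$ and $V=f(x_1)$. By (1) and (5),

$$(A-B)^2\le LM^2\,\mathbb E\|f'-f\|^2\le\frac\varepsilon2(A^2-B^2)\le\varepsilon A(A-B).$$

Hence $(1-\varepsilon)A\le B$. Finally, $B^2\le\mathbb EJ(f)\le\mathbb EJ(g)=R_\Psi(g)+\frac\lambda2\|g\|^2$. ■

*Proof of Theorem 2:* Let $f$ be measurable, and let $f^{(m)}$ equal $f$ where $|f|\le m$ and zero elsewhere. Being bounded, $f^{(m)}$ is an $L^2$ limit of members of $\mathscr H^K$. Lemma 3 and then Lemma 1 give the first two inequalities in

$$\limsup_{n\to\infty}\mathbb ER_\Psi(\hat f_{\lambda_n})\le\inf_{g\in\mathscr H^K}R_\Psi(g)\le R_\Psi(f^{(m)})\le R_\Psi(f)+K^2\bar r\,\mathbb P(|f(x)|>m).$$

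Let $m\to\infty$ and take the infimum over $f$. The nonnegative random variable $R_\Psi(\hat f_{\lambda_n})-R_\Psi^*$ therefore tends to zero in mean, and hence in probability. ■

In [2], $\lambda_n$ is required to tend to zero "slowly enough." For the Gaussian kernel in dimension $d$, this is specified as $n\lambda_n^2|\log\lambda_n|^{-d-1}\to\infty$. That condition implies ours, and ours is the same for every universal kernel.

**Theorem 4:** For every distribution on $X\times Y$ and every measurable $f:X\to\mathbb R^K$,

$$\big(R^*-R(f)\big)^2\le K\bar r\,\big(R_\Psi(f)-R_\Psi^*\big). \tag{6}$$

In particular, if $R_\Psi(\hat f_{\lambda_n})\to R^*_\Psi$ in probability, then $R(\hat f_{\lambda_n})\to R^*$ in probability.

*Proof:* Fix $x$, and put $u=f(x)$ and $q_i=\mathbb E[r_{yi}\mid x]\in[0,\bar r]$. The conditional $\Psi$-risk is

$$W(u)=\sum_{i\ne j}q_i\,h(u_i-u_j)^2 .$$

Let $a=a_f(x)$ be the predicted label, let $b$ be the first label maximizing $q_i$, and let $\Delta=q_b-q_a\ge0$. No label earns more than $q_b$, so $0\le R^*-R(f)\le\mathbb E\Delta$.

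We move $u$ in the direction $v=e_b-e_a$, where $e_i$ is the $i$th coordinate vector. Write $h_{ij}=h(u_i-u_j)$, also when $i=j$. Squaring (3) and using (4) with $|v|^2\le2$, we get for $s\ge0$

$$W(u+sv)\le\sum_{i\ne j}q_i\big(h_{ij}-s(v_i-v_j)\big)^2\le W(u)-2sG+2Ls^2, \tag{7}$$

where

$$G=\sum_{i,j}q_ih_{ij}(v_i-v_j)=\Delta\sum_jh_{bj}+q_a\sum_j(h_{bj}-h_{aj})+\sum_iq_i(h_{ia}-h_{ib}). \tag{8}$$

The terms with $i=j$ in the first sum of (8) are zero, which is why we may include them.

Since $u_a\ge u_b$ and $h$ is nonincreasing, every term on the right of (8) is nonnegative. Also $h_{ba}\ge h_{bb}=1$. Thus $G\ge2\Delta$, both sides being zero if $a=b$. Taking $s=\Delta/L$ in (7) gives

$$W\Big(u+\frac\Delta Lv\Big)+\frac{\Delta^2}{K\bar r}\le W(u).$$

As a function of $x$, the vector $u+\Delta v/L$ is a measurable classifier, so its $\Psi$-risk is at least $R_\Psi^*$. Taking expectations gives $R_\Psi^*+\mathbb E[\Delta^2]/(K\bar r)\le R_\Psi(f)$, and (6) follows from $(\mathbb E\Delta)^2\le\mathbb E[\Delta^2]$. ■

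Together, the two theorems show that $R(\hat f_{\lambda_n})\to R^*$ in probability for every distribution whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$. This completes the proof of the main result of [2].

## IV. Application to MIMO-OFDM Systems

This section records some consequences of the argument. It is not needed for consistency.

### A. Loss of Rate

In the single-stream IEEE 802.11n model of [2], there are $K=8$ schemes with rates $\rho_1<\dots<\rho_8=65$ Mb/s. The reward is $r_{yi}=\rho_i$ for $i\le y$ and zero otherwise. By (6), any classifier loses at most $\sqrt{520\,(R_\Psi(f)-R_\Psi^*)}$ Mb/s of expected rate.

The features in that model are post-processing SNRs, which need not be bounded. Our proof uses only that $\mathscr H$ is a separable space of measurable functions that satisfies (1) and is dense in $L^2$ of the feature distribution. The space of the Gaussian kernel on $\mathbb R^d$ is dense in $L^2(\mu)$ for every finite measure $\mu$ [18, Thm. 4.63], so consistency also holds for unbounded features.

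Like the corresponding theorems of [2], ours concern the Weston/Watkins classifier. They do not address the one-against-one classifier used in the simulations there.

### B. Dependence on the Number of Labels

One might hope for a still shorter proof that treats each pair of labels as a separate binary problem. For ordinary classification, this would give (6) with the constant 1 of the binary case. However, the differences $u_i-u_j$ cannot be optimized independently, and that inequality is false for every $K\ge3$. In fact, the move used in Theorem 4 finds the best constant.

**Proposition 5:** Let $r_{yi}=1$ for $i=y$ and $r_{yi}=0$ otherwise. The smallest $C$ such that $(R^*-R(f))^2\le C(R_\Psi(f)-R_\Psi^*)$ for all distributions and all $f$ is $(K+2)/4$.

*Proof:* Here $\sum_iq_i=1$, so whenever $\sum_iv_i=0$,

$$\sum_{i,j}q_i(v_i-v_j)^2=\sum_i(Kq_i+1)v_i^2. \tag{9}$$

For $v=e_b-e_a$ this is at most $K+2$, which may therefore replace $2L$ in (7). Taking $s=2\Delta/(K+2)$ shows that $C=(K+2)/4$ is valid.

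For the converse, concentrate the features at one point. Fix $\eta\in(0,1)$, and put $p=1/(2+(K-2)\eta)$ and $t=(1-\eta)/(1+\eta)$. For small $\Delta>0$, take

$$q=(p-\Delta/2,\ p+\Delta/2,\ p\eta,\dots,p\eta),\qquad u=(0,0,-t,\dots,-t).$$

By symmetry we may assume that the tie goes to label 1, so the loss of reward is $\Delta$.

All $|u_i-u_j|<1$, so $W$ is quadratic in a neighborhood of $u$ that does not depend on $\Delta$. We have $\partial_iW(u)=2\sum_j(q_jh_{ji}-q_ih_{ij})$. Since $1-t=\eta(1+t)$, this gives $\nabla W(u)=c\Delta(e_1-e_2)$ with $c=2+(K-2)(1-t)$. By (9), for small $v$ with $\sum_iv_i=0$,

$$W(u+v)-W(u)=c\Delta(v_1-v_2)+\sum_i(Kq_i+1)v_i^2\ge-\frac{c^2\Delta^2}{2(Kq_1+1)} .$$

The minimizer of this quadratic on $\sum_iv_i=0$ is $O(\Delta)$, so it lies in the neighborhood when $\Delta$ is small. It then gives a global minimum of $W$, because $W$ is convex and is unchanged by adding a constant to all scores. Hence $C\ge2(Kq_1+1)/c^2$. Letting $\Delta\to0$ and then $\eta\to0$ gives $C\ge(K+2)/4$. ■

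Thus the linear dependence on $K$ in (6) is necessary. In particular, no square-root bound of the kind considered in [13] holds for this loss with a constant independent of $K$.

## V. Conclusions

We have given a self-contained proof that the reward-weighted multi-class SVM of Yun and Caramanis is consistent. One exchanged sample takes the place of uniform convergence, and one explicit change of scores takes the place of calibration theory. The argument also weakens the condition on the regularization, and it bounds the loss of reward with the correct order of dependence on the number of labels.
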